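\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Hoeffding Bound for Linear Statistics of\\ Rotationally Invariant Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

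\begin{abstract}
We ask what becomes of the Hoeffding bound for exchangeable variables when permutations are replaced by rotations. For an orthogonally or unitarily invariant self-adjoint $N\times N$ matrix of norm at most one, centered by its normalized trace, we bound the moment generating function of every linear statistic. The variance proxy is within a factor $1+O(1/N)$ of the largest possible variance. For traceless matrices of even size we go further. In the real case the optimal proxy equals the largest variance once $N$ is large. In the complex case it exceeds that variance by the factor $1+\frac{2}{3}(\log N)/N^2+O(N^{-2})$. The proofs express the matrix integral through random transpositions on a Hamming slice and, in the traceless case, reduce it to two-level weights.
\end{abstract}

\section{Introduction}

The inequality of \citet{hoeffding1963} says that a weighted sum of independent centered variables in $[-1,1]$ satisfies
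\begin{align*}
\E\Bigl[\exp\Bigl\{\lambda\sum_{i=1}^N w_iX_i\Bigr\}\Bigr]\le\exp\Bigl\{\frac{\lambda^2}{2}\|w\|_2^2\Bigr\}.
\end{align*}
Symmetry can take the place of independence. For exchangeable variables centered by their average, \citet{barber2024} proved this moment generating function (MGF) bound with the exponent inflated by $1+O((\log N)/N)$. \citet{leekim2026} removed the logarithm. They reduced the problem to Hamming slices, then to weights with two distinct values, and finally to a hypergeometric MGF.

An exchangeable vector is a list of numbers placed on the coordinate axes in random order. If the numbers are placed on a random orthonormal basis instead, one obtains a self-adjoint random matrix $X$ whose law is invariant under rotations. Weighted sums become the statistics $\tr(WX)$, Hamming slices become Grassmannians, and the MGF becomes a Harish-Chandra--Itzykson--Zuber integral. The basic example is the trace of a fixed matrix over a uniformly random subspace. Each step of \citet{leekim2026} now raises a question. What is the right constant? Are two-level weights still extremal? Is the logarithm still removable?

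The diagonal of $X$ is exchangeable, so the scalar bounds apply, but their exponent is too large by a factor of order $N$. The correct order follows from concentration of Haar measure \citep{meckes2019,gotze2022}. As explained in Section~\ref{sec:main}, the usual log-Sobolev argument must lose a factor of two asymptotically. For matrices of rank one, the problem concerns Beta and Dirichlet laws, whose sub-Gaussian constants were studied by \citet{marchal2017}. The matrix inequalities of \citet{cheng2026} concern a different model, in which a sequence of matrices is exchangeable.

Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Our first result holds for every $N\ge2$ and every spectrum in $[-1,1]$. For traceless $W$ it gives the variance proxy
\begin{align*}
\frac{1+2/N}{1+\beta N/2}\,\|W\|_F^2,
\end{align*}
and the numerator cannot be lowered below $1+1/N$. When $N$ is even and $X$ is traceless, we show that two-level weights determine the optimal constant, and we evaluate it for large $N$. The answer depends on the field. For real matrices the variance is the optimal proxy. For complex matrices it is not, and the relative excess is asymptotic to $\frac23(\log N)/N^2$. Thus a logarithm appears that no proof can remove.

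We do not work with the geometry of the Grassmannian. Instead we write the MGF as the average of a function on a Hamming slice, which evolves by random transpositions at rate $\beta/(2t)$. An algebraic identity for transpositions then controls this evolution.

Several tools come from earlier work. The evolution equation is the radial form of the equation for the kernel of \citet{dunkl1991}; see also \citet{dejeu1993}. We include a direct derivation. Differentiating a norm with a moving exponent is the method of \citet{gross1975}. The two-level reduction uses the correspondence between transpositions and quantum spins \citep{toth1993}, the Gaussian linearization of \citet{hubbard1959}, and a H\"older step modeled on chessboard estimates \citep{frohlich1978}. Tridiagonal differential systems for the trace of a Jacobi ensemble, like the one in Section~\ref{sec:proof-even}, are studied by \citet{forrester2020}, who build on work of Davis.

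Section~\ref{sec:main} states the results. Section~\ref{sec:proof-main} proves the general bound, and Section~\ref{sec:proof-even} treats traceless matrices. The supporting lemmas and the lower bound are proved in Section~\ref{sec:aux}.

\section{Main Results}\label{sec:main}

Fix $N\ge2$. For $\beta=1$, self-adjoint matrices are real symmetric and rotations are orthogonal matrices. For $\beta=2$, they are Hermitian and unitary, respectively. Throughout, $U$ is a Haar-distributed rotation. A random self-adjoint $N\times N$ matrix $X$ is an \emph{invariant contraction} if its eigenvalues lie in $[-1,1]$ and its law is unchanged under conjugation by any fixed rotation. For a self-adjoint weight matrix $W$, put
\begin{align*}
W_0=W-\frac{\tr W}{N}I,
\qquad\text{so that}\qquad
\tr(W_0X)=\tr\Bigl\{W\Bigl(X-\frac{\tr X}{N}I\Bigr)\Bigr\}.
\end{align*}
We write $\|\cdot\|_F$ for the Frobenius norm.

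\begin{theorem}\label{thm:main}
For every invariant contraction $X$, every self-adjoint $W$, and every real $\lambda$,
\begin{align*}
\E\bigl[\exp\{\lambda\tr(W_0X)\}\bigr]
\le
\exp\Bigl\{\frac{\lambda^2}{2}\,\frac{1+2/N}{1+\beta N/2}\,\|W_0\|_F^2\Bigr\}.
\end{align*}
For $\beta=1$, the right-hand side is $\exp\{\lambda^2\|W_0\|_F^2/N\}$.
\end{theorem}

A Chernoff bound applied to $X=2P-I$ gives a tail inequality for random subspaces.

\begin{corollary}\label{cor:tail}
Let $P$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace. If $W_0\ne0$, then for every $t>0$,
\begin{align*}
\mP\Bigl\{\tr(WP)-\frac kN\tr W\ge t\Bigr\}
\le
\exp\Bigl\{-\frac{N(\beta N+2)}{N+2}\,\frac{t^2}{\|W_0\|_F^2}\Bigr\}.
\end{align*}
\end{corollary}

\paragraph{Comparison with Lipschitz concentration.}
The coefficient of $\lambda^2\|W_0\|_F^2/2$ in Theorem~\ref{thm:main} is asymptotic to $2/(\beta N)$. On real Grassmannians, the Lipschitz bound recorded by \citet[Section~1.2]{gotze2022} corresponds to the coefficient $32/(N-1)$, whereas ours is $2/N$. Better log-Sobolev constants cannot close this gap. In the Frobenius metric on the orbit of $2P-I$, the Poincar\'e constant is at least $4/(\beta N)$; see Section~\ref{sec:proof-lower}. Herbst's argument with Lipschitz constant $\|W_0\|_F$ therefore cannot give a coefficient below $4/(\beta N)$.

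\paragraph{Rate Optimality.}
Let $C^\star_{N,\beta}$ be the least number that can replace $1+2/N$ in Theorem~\ref{thm:main}. For even $N$, let $C^0_{N,\beta}$ be the least such number when we also require $\tr X=0$ almost surely.

\begin{proposition}\label{prop:lower}
For odd $N$, $C^\star_{N,\beta}\ge(N+1)/N$. For even $N$, $C^\star_{N,\beta}\ge C^0_{N,\beta}\ge N/(N-1)$. These lower bounds are the largest values of $(1+\beta N/2)\Var(\tr W_0X)/\|W_0\|_F^2$ over the respective classes.
\end{proposition}

Hence $1+1/N\le C^\star_{N,\beta}\le1+2/N$ for all $N$, and Theorem~\ref{thm:main} is exact for $N=2$. The lower bounds are the same numbers as in \citet[Proposition~1]{leekim2026}. The next two theorems decide, for traceless matrices of large even size, whether they are attained.

\paragraph{Traceless matrices.}
Let $N=2n$ and $D=\diag(I_n,-I_n)$, and define the even function
\begin{align*}
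\phi(t)=\E\bigl[\exp\{t\tr(DUDU^*)\}\bigr].
\end{align*}
It plays the role of the hypergeometric MGF in the scalar problem.

\begin{theorem}\label{thm:two-level}
Let $N$ be even, let $X$ be an invariant contraction with $\tr X=0$, and let $a_1,\ldots,a_N$ be the eigenvalues of $W_0$. Then
\begin{align*}
\E\bigl[\exp\{\tr(W_0X)\}\bigr]\le\prod_{i=1}^N\phi(a_i)^{1/N},
\end{align*}
with equality for $X=UDU^*$ and $W=tD$. Consequently,
\begin{align}
C^0_{N,\beta}=\frac{1+\beta N/2}{N}\,\sup_{t>0}\frac{2\log\phi(t)}{t^2}.
\label{eq:C0}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:exact}
\textup{(a)} For all sufficiently large even $N$, $C^0_{N,1}=N/(N-1)$.

\noindent\textup{(b)} As $N\to\infty$ through even integers,
\begin{align*}
C^0_{N,2}=\frac{N}{N-1}\Bigl(1+\frac{2\log N}{3N^2}+O(N^{-2})\Bigr).
\end{align*}
\end{theorem}

\begin{remark}
The logarithm is invisible near $t=0$. With $s=t/(n+1)$, the proof of part (b) gives
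\begin{align*}
\log\phi(t)=\frac{t^2}{2}+\frac18\log\frac1{1-s^2}+O(s^2)
\end{align*}
until $1-s^2$ is of order $N^{-2/3}$, after which the correction stops growing. The point $s=1$ is a transition of the type found by \citet{grosswitten1980}. For fixed $s<1$, expansions of this kind belong to the theory of Hankel determinants \citep{charlier2021}. Here we need control for all $t$, including the transition.
\end{remark}

\begin{remark}
We do not determine $C^\star_{N,\beta}$ beyond the bounds above, since the proof of Theorem~\ref{thm:two-level} needs equally many eigenvalues $1$ and $-1$. We also do not compute the threshold in Theorem~\ref{thm:exact}(a). Some threshold is necessary, because the identity fails for $N=4$; see the end of Section~\ref{sec:proof-even}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
We pass first to a Grassmannian and then to a Hamming slice, where we follow a norm of the solution of a differential equation. Write $\theta=\beta/2$ and $\Gamma=1+2/N$.

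\paragraph{Reduction to Grassmannians.}
Absorb $\lambda$ into $W$. By invariance, we may assume that $W_0=\diag(a)$ with $\sum_ia_i=0$. Moreover, $X$ has the law of $U\diag(x)U^*$, where the eigenvalue vector $x$ is independent of $U$. The conditional MGF given $x$ is convex in $x\in[-1,1]^N$, so it is largest at a sign vector. We may therefore take $X=2P-I$, where $P$ is a uniformly random projection of rank $k$. The ranks $0$ and $N$ are trivial, so let $1\le k\le N-1$ and put $T=\tr(W_0X)$.

\paragraph{An evolution on the slice.}
Let $\Omega$ be the set of $\sigma\in\{\pm1\}^N$ with exactly $k$ coordinates equal to $1$. Write $\E_\Omega$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the mean, inner product and norms under the uniform law on $\Omega$. Let $s_{ij}$ act on functions by exchanging coordinates $i$ and $j$, and set
\begin{align*}
\calE=\sum_{i<j}(1-s_{ij}).
\end{align*}
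This operator is self-adjoint and nonnegative. Lemma~\ref{lem:evolution} provides positive functions $u(t)$ on $\Omega$, analytic in $t$, such that
\begin{align}
t\dot u=t(a^\top\sigma)u-\theta\calE u,
\qquad u(0)=1,
\qquad \E_\Omega u(t)=\E e^{tT}.
\label{eq:evolution}
\end{align}

\paragraph{A moving exponent.}
Let $q:(0,1]\to(0,1]$ be smooth and increasing with $q(1)=1$. Put $p=1/q$, $f=u^p/\E_\Omega u^p$, and $F(t)=\log\|u(t)\|_{p(t)}$. Then $F(0+)=0$ and $F(1)=\log\E e^T$. Define $\bar\sigma=N^{-1}\sum_i\sigma_i$, $m_i=\E_\Omega[f(\sigma_i-\bar\sigma)]$, and $\Ent f=\E_\Omega[f\log f]$. Differentiating and applying Lemma~\ref{lem:slice} gives
\begin{align*}
\dot F
&=a^\top m-\dot q\Ent f-\frac\theta t\langle f^{1-q},\calE f^q\rangle\\
&\le a^\top m-\frac{\|m\|_2^2}{\Gamma}\Bigl\{\frac{\dot q}2+\frac\gamma t\,q(1-q)\Bigr\},
\qquad\gamma=\theta N.
\end{align*}
Choose $q=\xi/(\xi+\zeta)$, where
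\begin{align*}
\xi(t)=\frac{t}{1+\gamma},
\qquad
\zeta(t)=t\int_t^1y^{\gamma-2}\,dy.
\end{align*}
The ratio $\zeta/\xi$ decreases to $0$ at $t=1$, so this choice is admissible. Since $\dot\xi=1-\gamma\xi/t$ and $\dot\zeta=-1+\gamma\zeta/t$, the expression in braces equals $1/\{2(\xi+\zeta)\}$. Maximizing over $m$ yields
\begin{align*}
\dot F\le\frac\Gamma2(\xi+\zeta)\|a\|_2^2.
\end{align*}
Each of $\xi$ and $\zeta$ has integral $1/\{2(1+\gamma)\}$ over $[0,1]$. Hence $F(1)\le\Gamma\|a\|_2^2/\{2(1+\gamma)\}$, as required.
\end{proof}

\section{Proofs of Theorems~\ref{thm:two-level} and~\ref{thm:exact}}\label{sec:proof-even}

In this section $N=2n$, $k=n$, and $e=(1,\ldots,1,-1,\ldots,-1)$ is the diagonal of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:two-level}]
The extreme points of $\{x\in[-1,1]^N:\sum_ix_i=0\}$ are the balanced sign vectors. By convexity, as before, we may take $X=UDU^*$. Write $\Phi(a)=\E e^T$, so that $\Phi(te)=\phi(t)$. We show that $\Phi$ is a pointwise limit of functions of the form
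\begin{align}
\Psi(a)=\int\prod_{i=1}^Nf_z(a_i)\,d\mu(z),
\qquad \mu\ge0,
\qquad f_z(-r)=\overline{f_z(r)}.
\label{eq:mixture}
\end{align}
This suffices. Indeed, $\Psi(re)=\int|f_z(r)|^N\,d\mu(z)$, so H\"older's inequality gives $|\Psi(a)|\le\prod_i\Psi(a_ie)^{1/N}$, and this inequality passes to limits.

Identify functions on $\{\pm1\}^N$ with $(\mathbb C^2)^{\otimes N}$. Let $\sigma_i^1,\sigma_i^2,\sigma_i^3$ be the Pauli matrices acting on factor $i$, so that $\sigma_i^3$ is multiplication by $\sigma_i$. Put $\Sigma_r=\sum_i\sigma_i^r$. From $2s_{ij}=1+\sum_r\sigma_i^r\sigma_j^r$ we obtain
\begin{align*}
4\calE=N(N+2)-\Sigma_1^2-\Sigma_2^2-\Sigma_3^2.
\end{align*}
Thus $\Sigma_1^2+\Sigma_2^2$ preserves the functions supported on $\Omega$, and $\Sigma_3$ vanishes on them. On these functions, \eqref{eq:evolution} reads
\begin{align*}
\dot u=\Bigl\{\sum_ia_i\sigma_i^3+\frac{\theta}{4t}\bigl(\Sigma_1^2+\Sigma_2^2-N(N+2)\bigr)\Bigr\}u.
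\end{align*}
Because $\calE\ge0$, the propagator from time $\delta$ to time $1$ has norm at most $e^{\|a\|_1}$ on this subspace. We may therefore replace $u(\delta)$ by the indicator of $\Omega$ and let $\delta\to0$ afterwards.

By the Lie--Trotter formula, the propagator is a limit of finite products of positive scalars and operators
\begin{align*}
\bigotimes_ie^{\tau a_i\sigma^3},
\qquad
e^{\tau\Sigma_r^2}=\E\Bigl[\bigl(e^{\sqrt{2\tau}Z\sigma^r}\bigr)^{\otimes N}\Bigr]\quad(r=1,2).
\end{align*}
Here $Z$ is standard normal, and neither the scalars nor the times $\tau>0$ depend on $a$. The indicator of $\Omega$ is the average of $\eta_\varphi^{\otimes N}$ over $\varphi\in[0,2\pi]$, where $\eta_\varphi=(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})$. Each approximation to $\E_\Omega u(1)$ is therefore a positive mixture of products $\prod_if(a_i)$ with $f(r)=\eta_{\varphi'}^*\,g(r)\,\eta_\varphi$. The matrix $g(r)$ is a product of exponentials of real multiples of $\sigma^1$, $\sigma^2$ and $r\sigma^3$.

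The antiunitary map $(z_1,z_2)\mapsto(\bar z_2,\bar z_1)$ fixes every $\eta_\varphi$, commutes with $\sigma^1$ and $\sigma^2$, and anticommutes with $\sigma^3$. Hence $f(-r)=\overline{f(r)}$, which proves \eqref{eq:mixture}. The equality case is the definition of $\phi$, and \eqref{eq:C0} follows because $\|tD\|_F^2=Nt^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We derive a tridiagonal system for $\phi$ and compare its solution with explicit barriers. Below, $n$ is large, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

\paragraph{A tridiagonal system.}
Take $a=e$ and $K=\#\{i>n:\sigma_i=1\}$, so that $a^\top\sigma=N-4K$. On functions of $K$, the operator $-\calE$ generates the chain that steps down at rate $K^2$ and up at rate $(n-K)^2$. Let $Q_l=Q_l(K;-n-1,-n-1,n)$, $0\le l\le n$, be the Hahn polynomials, with $Q_0=1$. Their difference equation and recurrence \citep[Section~9.5]{koekoek2010} state that
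\begin{gather*}
\calE Q_l=l(N+1-l)Q_l,
\qquad
(N-4K)Q_l=\alpha_lQ_{l+1}+\delta_lQ_{l-1},\\
\alpha_l=\frac{(N+1-l)(N-2l)}{N+1-2l},
\qquad
\delta_l=\frac{l(N+2-2l)}{N+1-2l}.
\end{gather*}
By \eqref{eq:evolution}, the functions $w_l=\langle Q_l,u\rangle$ satisfy $w_0=\phi$ and
\begin{align*}
t\dot w_l=-\theta l(N+1-l)w_l+t(\alpha_lw_{l+1}+\delta_lw_{l-1}).
\end{align*}
Comparing Taylor coefficients shows that $w_l=z_1\cdots z_l\,t^l+O(t^{l+1})$, where $z_l=\delta_l/\{l+\theta l(N+1-l)\}$. From now on $j=n-l$. We have
\begin{align*}
\alpha_lz_{l+1}=g_j:=\frac{b_j(n+j+1)}{\theta(n+j)+1},
\qquad
b_j=\frac{4j^2}{4j^2-1},
\qquad
g_n=\frac{N^2}{(N-1)(1+\theta N)}.
\end{align*}
Set $(v,\kappa)=(1,1)$ if $\beta=2$, and $(v,\kappa)=(g_n,3/2)$ if $\beta=1$. Define
\begin{align*}
\nu=n+\kappa,\qquad s=\frac t\nu\sqrt{\frac v\theta},\qquad \eps=1-s^2,\qquad \omega_j=\frac{g_j}{v},\qquad \Lambda_j=\nu^2-(j+\kappa)^2.
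\end{align*}
Substituting $w_l=z_1\cdots z_l\,t^le^{vt^2/2}h_j(s)$ gives $\phi(t)=e^{vt^2/2}h_n(s)$, $h_j(0)=1$, and
\begin{align}
s\partial_sh=\theta\calL h,
\qquad
\calL f_j=\Lambda_j(f_{j+1}-f_j)+\nu^2s^2(\omega_jf_{j-1}-f_j).
\label{eq:system}
\end{align}
Only the indices $0\le j\le n$ occur, since $\Lambda_n=\omega_0=0$.

The off-diagonal coefficients of $\calL$ are nonnegative. So if a positive $f$ satisfies $s\partial_sf\ge\theta\calL f$ and dominates $h$ initially, then it dominates $h$ afterwards. We call such an $f$ a supersolution; subsolutions are defined symmetrically. The comparison may start at $s=0$: start at $s=\delta$, rescale $f$ by $1+o(1)$, and let $\delta\to0$.

For $s<1$, our main barrier is the sequence $R_j(s)$ of Lemma~\ref{lem:barrier}, whose notation $c_j,r_j,\rho_j$ we adopt. We have $\omega_j=b_j$ for $\beta=2$, and $\omega_j\le b_j$ for $\beta=1$. Part (i) of the lemma therefore gives
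\begin{align}
\calL R_j\le-(j+\kappa)^2r_jR_j,\quad\text{with equality for }\beta=2.
\label{eq:LR}
\end{align}

\paragraph{Complex case before the transition.}
Let $\beta=2$. By \eqref{eq:LR} and Lemma~\ref{lem:barrier}(i)--(ii),
\begin{align}
\frac{\calL R_j-s\partial_sR_j}{R_j}
=s^2\rho_j\Bigl(\frac1\eps-\frac{(j+1)^2}{2j+1}\Bigr)
=\frac{s^2}{4\eps}+E_j,
\qquad
|E_j|\le\frac{Cs^2}{\eps(1+j\eps)}.
\label{eq:error}
\end{align}
The error is too large for small $j$, so we add a correction there. For any sequence $f$, we have $\calL(Rf)_j=f_j\calL R_j+R_j\calA f_j$, where
\begin{gather*}
\calA f_j=d_j(f_{j+1}-f_j)+\mu_j(f_{j+1}-2f_j+f_{j-1}),\\
\mu_j=\nu^2s^2\Bigl(1-\frac{\rho_j}{2j+1}\Bigr),
\qquad
d_j=\nu^2(\eps+2r_j)-(j+1)^2(1+r_j).
\end{gather*}
Let $M=\lfloor n^{2/3}\rfloor$, and suppose that $\eps\ge A/M$ for a large absolute constant $A$. Since $\nu^2\asymp M^3$, Lemma~\ref{lem:barrier} gives $0\le\mu_j\le CM^3s^2$, and also $d_j\ge cM^3\eps$ for $j\le M$.

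Put $y_j=(1-j/M)_+$ and $\chi_j=y_j^4$. Then $\chi_j-\chi_{j+1}\ge y_j^3/M$, and the second difference of $\chi$ is at most $C(y_j^2+M^{-2})/M^2$. Hence
\begin{align*}
\calA\chi_j
\le-cM^2\eps y_j^3+Cs^2M(y_j^2+M^{-2})
\le-\frac c2M^2\eps y_j^3+\frac{Cs^2}{M\eps^2},
\end{align*}
where the last step uses $s^2\le1$ and maximizes a cubic in $y_j$. For $j\ge M/2$, we have $|E_j|\le Cs^2/(M\eps^2)$. For $j<M/2$, we have $|E_j|\le CM/A$ and $M^2\eps y_j^3\ge AM/8$. Fixing $A$ large enough, we obtain
\begin{align*}
3|E_j|+\calA\chi_j\le\frac{Cs^2}{M\eps^2}\qquad\text{for all }j.
\end{align*}
Now $s\partial_s=-2s^2\partial_\eps$ and $1\le2\pm\chi_j\le3$. It follows from \eqref{eq:error} that
\begin{align*}
\eps^{-1/8}\exp\Bigl\{\pm\frac{Cs^2}{M\eps}\Bigr\}R_j\,\frac{2\pm\chi_j}{2}
\end{align*}
is a supersolution for the upper sign and a subsolution for the lower sign. At $s=0$ these enclose $h_j=1$. Moreover, $\chi_n=0$, and integrating $s\partial_s\log R_n=O(s^2/(n\eps^2))$ gives $|\log R_n|\le Cs^2/(n\eps)$. Thus, for $\eps\ge A/M$,
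\begin{align}
h_j\le C\eps^{-1/8}R_j,
\qquad
\log h_n=\frac18\log\frac1\eps+O(s^2).
\label{eq:before}
\end{align}

\paragraph{Complex case through the transition.}
Let $L$ be the largest integer for which $\eps_0:=1/(4L+1)\ge A/M$, so that $L\asymp n^{2/3}$. Put $Y_j=c_{j+L}/c_j\le1$. By Lemma~\ref{lem:barrier}(ii), $Y_j\asymp R_j$ at $\eps=\eps_0$, so $h_j\le C\eps_0^{-1/8}Y_j$ at that time. Using $c_{j+1}/c_j=(2j+1)/(2j+2)$, we compute
\begin{gather*}
(2j+1)\frac{\calL Y_j}{Y_j}
=\frac{\Lambda_jL}{j+L+1}-\nu^2s^2\,\frac{L-1/2}{j+L-1/2}
\le\frac{\nu^2L}{j+L+1}(1-s^2k_j),\\
k_j=1-\frac1{2L}+\frac{3}{2L}\cdot\frac{L-1/2}{j+L-1/2}.
\end{gather*}
Let $s^2\ge1-\eps_0$. For $j<L$, we have $k_j\ge1+1/(4L)=(1-\eps_0)^{-1}$, so $\calL Y_j\le0$. For $j\ge L$, we have $\calL Y_j\le C\nu^2L^{-2}Y_j$. Once $s^2\ge(1-1/(2L))^{-1}$, we have $\calL Y_j\le0$ for all $j$. The intervening interval has length $O(1/L)$, and $\nu^2/L^3=O(1)$. Hence $h_n\le C\eps_0^{-1/8}$ whenever $s^2\ge1-\eps_0$.

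The function $s^{-2}\log\{1/(1-s^2)\}$ is increasing. Combining the last bound with \eqref{eq:before}, we get
\begin{align*}
\sup_{s>0}\frac{\log h_n(s)}{s^2}=\frac18\log\frac1{\eps_0}+O(1)=\frac{\log N}{12}+O(1).
\end{align*}
Since $2t^{-2}\log\phi(t)=1+2(\nu s)^{-2}\log h_n(s)$ and $\nu=N/2+1$, part (b) follows from \eqref{eq:C0}.

\paragraph{Real case.}
Let $\beta=1$. By \eqref{eq:C0} and Proposition~\ref{prop:lower}, it suffices to show that $h_n\le1$ for all $s$. Recall that $l=n-j$. For $j\ge1$,
\begin{align*}
\omega_j=\Bigl(1+\frac{n^2-j^2}{n^2(4j^2-1)}\Bigr)\Bigl(1-\frac{l}{(n+j+2)(2n+1)}\Bigr).
\end{align*}
The second factor, which has no complex counterpart, supplies the needed decay.

We first treat small $s$. Let $Z_j=1+l(l-1)/\{n^2(j+1)\}\in[1,2]$, so that
\begin{align*}
Z_{j-1}-Z_j=\frac{l(n+j+1)}{n^2j(j+1)}\qquad(j\ge1).
\end{align*}
The last two displays and $\omega_0=0$ give, for all $j$,
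\begin{align*}
\omega_jZ_{j-1}-Z_j\le-\frac{cl}{n^2}+\frac{Cl}{n(j+1)^2}.
\end{align*}
For $j>n/2$, the first term absorbs the second. For $j\le n/2$, we have $\Lambda_j(Z_{j+1}-Z_j)\le-cn^2/(j+1)^2$, which absorbs the contribution of the second term to $\calL Z_j$ if $s$ is at most a small absolute constant $s_0$. Therefore $\calL Z_j\le-cs^2l$ for $s\le s_0$. On this range $h\le Z$, and in particular $h_n\le Z_n=1$.

Next let $s_0/2\le s\le s_0$ and $\ell_j=l/n$. For $j\ge1$, the bounds $\omega_j\ge1-Cl/n^2$ and $\Lambda_j\le Cnl$ give $\calL\ell_j\ge s^2n-Cl$. For $j=0$, we have $\calL Z_0\le-\nu^2s^2$ and $\calL\ell_0\ge-\nu^2s^2-Cn$. For a small absolute constant $\eta\in(0,1/2)$, it follows that
\begin{align*}
\calL(Z-\eta\ell)\le-cn\,(Z-\eta\ell).
\end{align*}
Comparison on this interval yields $h_j(s_0)\le Ce^{-cn}$ for every $j$.

It remains to show that the subsequent growth is at most polynomial in $n$. By \eqref{eq:LR} and Lemma~\ref{lem:barrier}, $\eps^{-C}R$ is a supersolution for $s<1$. Hence $h_j\le Cn^Ce^{-cn}$ from $s=s_0$ until $\eps=1/n$. Afterwards we use the sequence $V_j=1/c_j\in[1,C\sqrt n]$, which satisfies
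\begin{align*}
\frac{\calL V_j}{V_j}\le\frac{\Lambda_j-\nu^2s^2}{2j+1}\le\nu^2\max\{\eps,0\}.
\end{align*}
The integral of the right-hand side against $ds/s$ over $\{\eps\le1/n\}$ is bounded. Thus $h_n\le Cn^Ce^{-cn}<1$ for all $s\ge s_0$, which proves part (a).
\end{proof}

For $N=4$ and $\beta=1$, we have $\omega_1=6/5$ and $\omega_2=1$. Expanding \eqref{eq:system} at $s=0$ then gives $h_2=1+cs^4+O(s^6)$ with $c>0$. So part (a) does not hold for every even $N$.

\section{Auxiliary Results and Proofs}\label{sec:aux}

The first lemma transfers the matrix integral to the slice. We identify $\sigma\in\Omega$ with the set $S=\{i:\sigma_i=1\}$, and write $P_S$ for the corresponding principal submatrix of $P$.

\begin{lemma}\label{lem:evolution}
Let $P$ be a uniformly random projection of rank $k$, let $\sum_ia_i=0$, and put $T=2\sum_ia_iP_{ii}$. Then
\begin{align*}
u_S(t)=\binom Nk\E\bigl[\det(P_S)\,e^{tT}\bigr]
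\end{align*}
is positive and analytic in $t$, and it satisfies \eqref{eq:evolution}.
\end{lemma}

\begin{proof}
Write $P=VV^*$, where $V$ consists of the first $k$ columns of $U$ and has rows $v_1,\ldots,v_N$. Let $p$ be the determinant of the rows indexed by $S$, so that $\det P_S=|p|^2$. By the Cauchy--Binet formula, $\sum_S\det P_S=1$. Together with permutation invariance, this proves everything except the differential equation.

For $i\in S$ and $j\notin S$, let $q_{ij}$ be the same determinant with $v_i$ replaced by $v_j$. Then $|q_{ij}|^2=\det P_{S'}$, where $S'=(S\setminus\{i\})\cup\{j\}$. Consider the one-parameter group of rotations with $v_i'=\omega v_j$ and $v_j'=-\bar\omega v_i$. Here $\omega=1$ if $\beta=1$, and $\omega\in\{1,\mathrm i\}$ if $\beta=2$. Along this flow, $p'=\omega q_{ij}$ and $q_{ij}'=-\bar\omega p$, so
\begin{align*}
\{\re(\omega q_{ij}\bar p)\}'=|q_{ij}|^2-|p|^2,
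\qquad
T'=4(a_i-a_j)\re(\omega P_{ji}).
\end{align*}
By invariance, the derivative of $\re(\omega q_{ij}\bar p)e^{tT}$ has mean zero. Summing over $\omega$ gives
\begin{align}
\beta\,\E\bigl[(|p|^2-|q_{ij}|^2)e^{tT}\bigr]
=4t(a_i-a_j)\,\E\bigl[\re(P_{ij}q_{ij}\bar p)\,e^{tT}\bigr].
\label{eq:ibp}
\end{align}
Since $PV=V$, linearity of the determinant in one row gives $\sum_{j\notin S}P_{ij}q_{ij}=(1-P_{ii})p$. Cramer's rule gives $pv_j=\sum_{i\in S}q_{ij}v_i$, and hence $\sum_{i\in S}P_{ij}q_{ij}=P_{jj}p$. Therefore
\begin{align*}
\sum_{i\in S,\,j\notin S}(a_i-a_j)P_{ij}q_{ij}\bar p
=|p|^2\Bigl(\sum_{i\in S}a_i-\sum_{i=1}^Na_iP_{ii}\Bigr)
=\frac{|p|^2}{2}(a^\top\sigma-T).
\end{align*}
Summing \eqref{eq:ibp} over $i\in S$ and $j\notin S$ now yields $\beta\calE u=2t\{(a^\top\sigma)u-\dot u\}$.
\end{proof}

The second lemma is the source of the constant $\Gamma=1+2/N$. Its entropy bound is the dual form of the exchangeable Hoeffding inequality, for which \citet{leekim2026} obtain a slightly smaller constant. The Dirichlet form bound is the one that supplies the extra factor of $N$.

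\begin{lemma}\label{lem:slice}
Let $f>0$ on $\Omega$ with $\E_\Omega f=1$, and let $m_i=\E_\Omega[f(\sigma_i-\bar\sigma)]$. For $0<q<1$,
\begin{align*}
\langle f^{1-q},\calE f^q\rangle\ge q(1-q)\frac N\Gamma\|m\|_2^2,
\qquad
\Ent f\ge\frac{\|m\|_2^2}{2\Gamma}.
\end{align*}
\end{lemma}

\begin{proof}
Write $d_{ij}=1-s_{ij}$ and $\Pi_i=\sum_{j\ne i}d_{ij}$. We first show that
\begin{align}
\sum_{i=1}^N\Pi_i^2=(N+2)\calE.
\label{eq:square}
\end{align}
For three distinct indices, let $\Delta=d_{ij}+d_{jr}+d_{ir}$. Because the coordinates take only two values, every orbit under permutations of these indices has one or three points. On each orbit, $\Delta$ is zero or the Laplacian of a triangle, so $\Delta^2=3\Delta$. Also $d_{ij}^2=2d_{ij}$. The six cross terms in $\Delta^2$ therefore sum to $\Delta$. Expanding the left-hand side of \eqref{eq:square}, the squares contribute $4\calE$ and the cross terms contribute $\sum\Delta=(N-2)\calE$, where the sum runs over all triples. This proves \eqref{eq:square}.

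Next, $(\sigma_i+\sigma_j)s_{ij}=\sigma_i+\sigma_j$ as operators, since $s_{ij}$ acts trivially wherever $\sigma_i+\sigma_j\ne0$. Hence $\sigma_id_{ij}+d_{ij}\sigma_i=\sigma_i-\sigma_j$. Sum over $j$ and evaluate the quadratic form at $\psi=\sqrt f$ to get
\begin{align*}
N|m_i|=2|\langle\sigma_i\psi,\Pi_i\psi\rangle|\le2\|\Pi_i\psi\|_2.
\end{align*}
By \eqref{eq:square}, $N^2\|m\|_2^2\le4(N+2)\langle\psi,\calE\psi\rangle$, which is the case $q=1/2$. The general case follows by applying the Stroock--Varopoulos inequality
\begin{align*}
(x^q-y^q)(x^{1-q}-y^{1-q})\ge4q(1-q)(\sqrt x-\sqrt y)^2
\end{align*}
to each edge of the Dirichlet form. This inequality is Cauchy--Schwarz for $\int_y^xz^{(q-1)/2}z^{-q/2}\,dz$.

Finally, let $f_\tau=e^{-\tau\calE}f$, which tends to $1$. Since $\calE(\sigma_i-\bar\sigma)=N(\sigma_i-\bar\sigma)$, the mean vector of $f_\tau$ is $e^{-N\tau}m$. Dividing the first inequality by $q$ and letting $q\to0$ gives
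\begin{align*}
-\frac{d}{d\tau}\Ent f_\tau=\langle f_\tau,\calE\log f_\tau\rangle\ge\frac N\Gamma e^{-2N\tau}\|m\|_2^2.
\end{align*}
Integration over $\tau>0$ proves the entropy bound.
\end{proof}

The last lemma describes the barrier used in Theorem~\ref{thm:exact}. It is a rescaled Legendre polynomial, which we write as a Beta integral.

\begin{lemma}\label{lem:barrier}
Let $0\le s<1$, $\eps=1-s^2$, and $B\sim\mathrm{Beta}(1/2,1/2)$. For $j\ge0$, define
\begin{gather*}
c_j=4^{-j}\binom{2j}{j},\qquad G_j=\E(1-\eps B)^j,\qquad R_j=\frac{\sqrt\eps\,G_j}{c_j},\\
r_j=\frac{R_{j+1}}{R_j}-1,\qquad\rho_j=1+2\eps\,\partial_\eps\log G_j.
\end{gather*}
Then $R_j=1$ at $s=0$, and the following statements hold with absolute constants.
\begin{enumerate}
\item[(i)] $r_j=\dfrac{s^2\rho_j}{2j+1}$, \quad $\dfrac{b_jR_{j-1}}{R_j}=1-\dfrac{\rho_j}{2j+1}$, \quad and \quad $s\partial_s\log R_j=-\dfrac{s^2\rho_j}{\eps}$.
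\item[(ii)] $R_j\asymp\min\{1,\sqrt{\eps(j+1)}\}$ and $|\rho_j|\le C/(1+j\eps)$. If $j\eps\ge1$, then $\rho_j=-1/(2j\eps)+O((j\eps)^{-2})$.
\item[(iii)] $r_j\le1$ and $\eps+2r_j\ge c\eps$.
\end{enumerate}
In \textup{(i)}, the product $b_0R_{-1}$ is read as zero.
\end{lemma}

\begin{proof}
We have $\sum_jG_jz^j=\{(1-z)(1-s^2z)\}^{-1/2}$. Thus $G_j=c_j$ at $s=0$, and differentiation in $z$ gives
\begin{align*}
(2j+2)G_{j+1}-(2j+1)G_j=s^2\{(2j+1)G_j-2jG_{j-1}\}.
\end{align*}
Since $\eps\partial_\eps G_j=j(G_j-G_{j-1})$, the expression in braces is $\rho_jG_j$. Part (i) follows from this and $c_{j+1}/c_j=(2j+1)/(2j+2)$.

For (ii), put $x=j\eps$. When $x$ is bounded, $G_j\ge\frac12(1-\eps/2)^j$ is bounded below and $|\eps\partial_\eps G_j|\le x$, so $G_j\asymp1$ and $\rho_j=O(1)$. For large $x$, we use
\begin{align*}
\pi G_j=\int_0^1\frac{(1-\eps y)^j}{\sqrt{y(1-y)}}\,dy,
\qquad
\pi\rho_jG_j=2\int_0^1\frac{\partial_y\{\sqrt y\,(1-\eps y)^j\}}{\sqrt{1-y}}\,dy.
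\end{align*}
The interval $[1/2,1]$ contributes $O(xe^{-x/2})$ to both integrals. Integrating by parts on $[0,1/2]$ gives
\begin{align*}
\pi\rho_jG_j=-\int_0^{1/2}\frac{\sqrt y\,(1-\eps y)^j}{(1-y)^{3/2}}\,dy+O(xe^{-x/2}).
\end{align*}
On this interval, $e^{-xy}(1-xy^2)\le(1-\eps y)^j\le e^{-xy}$. Hence, uniformly in $\eps$,
\begin{align*}
\sqrt\pi\,G_j=x^{-1/2}\{1+O(1/x)\},
\qquad
\sqrt\pi\,\rho_jG_j=-\tfrac12x^{-3/2}\{1+O(1/x)\}.
\end{align*}
Together with $c_j\asymp(j+1)^{-1/2}$, these estimates prove (ii).

For (iii), let $\bar B$ be the mean of $B$ after reweighting by $(1-\eps B)^j$. The weight is nonincreasing, so $\bar B\le1/2$. Since $1+r_j=(1-\eps\bar B)(2j+2)/(2j+1)$, we get $r_j\le1$ and
\begin{align*}
\eps+2r_j\ge\frac1{2j+1}+\eps(1-2\bar B).
\end{align*}
If $x\le1$, the first term is at least $\eps/3$. If $x\ge1$, then $e^y(1-\eps y)^j$ is nonincreasing on $[0,1]$, so $\bar B\le\E[Be^{-B}]/\E[e^{-B}]<1/2$. In both cases the claim follows.
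\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:proof-lower}

\begin{proof}
The traceless self-adjoint matrices form an irreducible real representation of the rotation group, of dimension $d=(N-1)(1+\beta N/2)$. The traceless part $X_0$ of an invariant contraction therefore has mean zero and scalar covariance, so
\begin{align*}
\Var(\tr W_0X)=\frac{\E\|X_0\|_F^2}{d}\,\|W_0\|_F^2.
\end{align*}
For $X=2P-I$ with $P$ of rank $k$, we have $\|X_0\|_F^2=4k(N-k)/N$. By convexity, the largest value of $\E\|X_0\|_F^2$ occurs at $k=\lfloor N/2\rfloor$, and this choice is traceless when $N$ is even. Letting $\lambda\to0$ in the MGF bound shows that any admissible constant is at least $4k(N-k)/\{N(N-1)\}$ for this $k$. These are the stated values.
\end{proof}

The same argument verifies the Poincar\'e bound quoted in Section~\ref{sec:main}. The gradient of $\tr(W_0X)$ along the orbit of $2P-I$ is the projection of $W_0$ onto a tangent space of dimension $\beta k(N-k)$. By irreducibility, its mean square is $\beta k(N-k)\|W_0\|_F^2/d$. The ratio of the variance to this quantity is $4/(\beta N)$.

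\end{document}
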